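# CONTINUOUS NONLINEAR COMPLEMENTARITY PROBLEMS FOR P-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The existence and uniqueness theorem of Bodo and Hanson is extended from pointwise strongly monotone maps to nonlocal P-functions on $L^\infty_n[0,T]$ and $C_n[0,T]$, without a constraint qualification. Locally, the map must be the sum of a continuous one-sided Lipschitz map and a continuous compact map. Its P-modulus $\mu$ must grow superlinearly and satisfy $\int_0^1\sqrt{\mu(r)}\,r^{-2}dr=\infty$. In $C[0,T]$, for moduli of at most quadratic growth, this integral condition is shown to be sharp even for Lipschitz maps. In that space Moré's theorem on uniform P-functions is shown to fail for a Hölder continuous map.

## 1. Introduction.

The nonlinear complementarity problem asks for a vector $x\in E^n$ with $x\ge0$, $f(x)\ge0$ and $xf(x)=0$. Karamardian (1969) proved that there is exactly one solution when $f$ is continuous and strongly monotone. Moré (1974) reached the same conclusion for the larger class of continuous uniform P-functions, defined by

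$$\max_i\,(x_i-y_i)(f_i(x)-f_i(y))\ge k|x-y|^2,\qquad k>0.$$

Megiddo and Kojima (1977) characterized global unique solvability in $E^n$.

Bodo and Hanson (1974) posed the problem for bounded measurable functions $x:[0,T]\to E^n$:

$$x(t)\ge0,\qquad f(x,t)\ge0,\qquad x(t)f(x,t)=0. \tag{1.1}$$

Their Theorem 3.7 gives a unique solution if $f$ is continuous, each $f_i(0,\cdot)$ is everywhere nonnegative or everywhere negative, and

$$(x(t)-y(t))(f(x,t)-f(y,t))\ge k|x(t)-y(t)|^2. \tag{1.2}$$

Condition (1.2) excludes any interaction between different times. Indeed, suppose $x=y$ on a set. Replacing $x$ by $x+\epsilon v$, with $v\in E^n$ arbitrary, and letting $\epsilon\downarrow0$ shows that $f(x,\cdot)=f(y,\cdot)$ on that set.

The other infinite dimensional existence theorems known to us rest on monotonicity or a generalization of it (Bazaraa, Goode and Nashed (1972), Yao (1994)), on a topological degree (Carbone and Zabreiko (2002)), on order methods (Borwein and Dempster (1989)), or on causality (Pang and Stewart (2008)). Linear P-operators have been studied by Kannan and Sivakumar (2016).

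We prove a function space form of Moré's theorem which needs none of these. Put

$$[u,v]=\max_i\ \operatorname*{ess\,sup}_t\ u_i(t)v_i(t).$$

In place of (1.2) we assume

$$[x-y,\ f(x)-f(y)]\ge\mu(\|x-y\|), \tag{1.3}$$

where $\mu$ is an increasing modulus of superlinear growth. For each pair $x,y$, this concerns only one component on one set of positive measure. Suppose that $f$ is locally the sum of a continuous one-sided Lipschitz map and a continuous compact map, and that

$$\int_0^1\frac{\sqrt{\mu(r)}}{r^2}\,dr=\infty. \tag{1.4}$$

Theorem 3.3 states that (1.1) then has exactly one solution. It contains both the theorem of Bodo and Hanson and that of Moré. Condition (1.4) holds for $\mu(r)=kr^2$. If $\mu(r)=r^2|\log r|^{-\beta}$ near zero, it holds exactly when $\beta\le2$.

Section 2 contains the definitions and a local result, and Section 3 the main theorem. Section 4 shows that, in $C[0,T]$, condition (1.4) is sharp for moduli of at most quadratic growth, and that the local hypothesis cannot be reduced to continuity. We do not know whether such counterexamples exist in $L^\infty$. Differentiable maps are treated in Section 5, and integral terms and continuous programming in Section 6.

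Throughout, $Y$ is a closed subalgebra of $L^\infty[0,T]$ containing the constants. Examples are $L^\infty[0,T]$, $C[0,T]$ and the constants themselves. Such an algebra is closed under composition with continuous functions, including max and min. We put $X=Y^n$ and $\|x\|=\operatorname{ess\,sup}|x(t)|$, where $|\cdot|$ is the Euclidean norm. Continuity always refers to this norm. The nonnegative cone is $X_+$, and $e=(1,\dots,1)$. Pointwise statements hold almost everywhere.

## 2. The Complementarity Problem for P-Functions.

Let $f:X_+\to X$. Solutions of (1.1) are sought in $X$.

**DEFINITION 2.1.** A *modulus* is a continuous strictly increasing function $\mu$ on $[0,\infty)$ with $\mu(0)=0$ and $\mu(r)/r\to\infty$ as $r\to\infty$. The map $f$ is a *$\mu$-P-function* if (1.3) holds on $X_+$. It is a *uniform P-function* if one can take $\mu(r)=kr^2$ with $k>0$.

In $E^n$, P-functions with a general modulus are used by Daniilidis et al. (2024).

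**DEFINITION 2.2.** A map $F$ is *one-sided Lipschitz* with constant $L\ge0$ if, on its domain,

$$\|x-y+h(F(x)-F(y))\|\ge(1-hL)\|x-y\|\quad\text{for all }h>0.$$

The map $f$ is *admissible* if each point of $X_+$ has a neighborhood in $X_+$ on which $f=F+H$, where $F$ is continuous and one-sided Lipschitz, and $H$ is continuous with relatively compact range.

Locally Lipschitz maps are admissible. So are continuous pointwise monotone maps, and sums of the two kinds. When $X=E^n$, every continuous map is admissible.

A *box* is a set $D=\{x\in X:\alpha\le x\le\beta\}$, where $\alpha\le\beta$ belong to $X_+$. For $x\in D$ let $N_D(x)$ be the cone of all $\nu\in X$ such that

$$\nu_i\le0\ \text{ where }x_i<\beta_i,\qquad \nu_i\ge0\ \text{ where }x_i>\alpha_i.$$

If $\nu\in N_D(x)$ and $\nu'\in N_D(y)$, then

$$(x_i-y_i)(\nu_i-\nu'_i)\ge0,\qquad i=1,\dots,n. \tag{2.1}$$

Let $\Pi_D$ be componentwise truncation onto $D$. Then $\nu\in N_D(x)$ if and only if $x=\Pi_D(x+\nu)$, so $N_D$ has closed graph. All of this applies to $D=X_+$, with $\alpha=0$ and $\beta=\infty$, and in that case we write $N$ for $N_D$. Put

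$$A_\lambda(x)=f(x)+\lambda x+N(x),\qquad\lambda\ge0.$$

Problem (1.1) is the inclusion $0\in A_0(x)$.

**LEMMA 2.3.** Let $f$ be a $\mu$-P-function, $p\in A_\lambda(x)$ and $q\in A_\lambda(y)$. Then

$$\mu(\|x-y\|)\le\|x-y\|\,\|p-q\|, \tag{2.2}$$

$$4\lambda\,\mu(\|x-y\|)\le\|p-q\|^2. \tag{2.3}$$

The same holds if $N$ is replaced by $N_D$ for a box $D$.

**PROOF.** Let $u=x-y$. By (2.1),

$$u_i(f_i(x)-f_i(y))\le u_i(p_i-q_i)-\lambda u_i^2.$$

The right side is at most $\|u\|\|p-q\|$. For $\lambda>0$ it is also at most $\|p-q\|^2/(4\lambda)$. ∎

**LEMMA 2.4.** Let $u,v,w\in X$. Suppose that $u(t)w(t)\ge0$ and that $\|u+hv\|\ge(1-hL)\|u\|$ for all $h>0$. If $\sigma\ge L+1$, then $\|u+h(v+w+\sigma u)\|\ge(1+h)\|u\|$ for all $h>0$.

**PROOF.** We may assume $u\ne0$. The directional derivative $\partial(z)=\inf_{h>0}(\|u+hz\|-\|u\|)/h$ of the norm is subadditive in $z$. We have $\partial(-\sigma u)=-\sigma\|u\|$. Also $\partial(-w)\le0$, since $\|u-hw\|^2\le\|u\|^2+h^2\|w\|^2$. Hence

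$$-L\|u\|\le\partial(v)\le\partial(v+w+\sigma u)-\sigma\|u\|.\qquad∎$$

The next result combines Schauder's theorem with the theory of continuous accretive maps due to Martin (1970) and Kobayashi (1975). We give a direct proof, modeled on Kobayashi's comparison of difference schemes.

**THEOREM 2.5.** Let $D$ be a box. Let $F:D\to X$ be bounded, continuous and one-sided Lipschitz with constant $L$, and let $H:D\to X$ be continuous with relatively compact range. If $\sigma\ge L+1$ and $q\in X$, there is an $x\in D$ with

$$q\in F(x)+H(x)+\sigma x+N_D(x).$$

**PROOF.** First let $H=0$, and put $G(x)=F(x)+\sigma x-q$. If $a\in G(x)+N_D(x)$ and $b\in G(y)+N_D(y)$, then (2.1) and Lemma 2.4 give

$$(1+h)\|x-y\|\le\|x-y+h(a-b)\|,\qquad h>0. \tag{2.4}$$

Take $x^0\in D$ and $p_0>\operatorname{diam}D$. Recursively, let $h_j$ be the largest of $1,\frac12,\frac14,\dots$ for which

$$x^j=\Pi_D(x^{j-1}-h_jG(x^{j-1}))\quad\text{satisfies}\quad\|G(x^j)-G(x^{j-1})\|\le p_{j-1}/2.$$

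Define $p_j$ by $(1+h_j)p_j=(1+h_j/2)p_{j-1}$.

Suppose $\sum h_j<\infty$. Then $p_j$ has a positive limit and $x^j$ converges. The points obtained with the step $2h_j$ have the same limit, so that step would have been acceptable for large $j$. This is a contradiction. Thus $\sum h_j=\infty$ and $p_j\to0$.

We claim that $d_{jl}=\|x^j-x^l\|\le p_j+p_l$. This is clear if $j=0$ or $l=0$. For $j\ge1$,

$$a^j=(x^{j-1}-x^j)/h_j+G(x^j)-G(x^{j-1})\in G(x^j)+N_D(x^j).$$

Apply (2.4) to $a^j$ and $a^l$ with $h=\tau h_j=(1-\tau)h_l$, where $\tau=h_l/(h_j+h_l)$. Induction on $j+l$ yields

$$\begin{aligned}(1+h)d_{jl}&\le\tau(d_{j-1,l}+h_jp_{j-1}/2)+(1-\tau)(d_{j,l-1}+h_lp_{l-1}/2)\\&\le\tau((1+h_j)p_j+p_l)+(1-\tau)(p_j+(1+h_l)p_l)=(1+h)(p_j+p_l).\end{aligned}$$

So $x^j$ converges to some $x\in D$.

Suppose that for some $\eta>0$ we had $G_i(x)<-2\eta$ and $x_i<\beta_i-\eta$ on a set of positive measure. On that set $x_i^j\ge x_i^{j-1}+\eta h_j$ for all large $j$, which is impossible. Hence $G_i(x)\ge0$ where $x_i<\beta_i$. In the same way $G_i(x)\le0$ where $x_i>\alpha_i$. Thus $0\in G(x)+N_D(x)$.

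Letting $h\to\infty$ in (2.4) shows that this solution $x=S(q)$ is unique and that $S$ is nonexpansive. For general $H$, apply Schauder's theorem to $x\mapsto S(q-H(x))$ on $D$. ∎

## 3. Existence Theorems.

In Lemmas 3.1 and 3.2, $f$ is an admissible $\mu$-P-function and $\lambda>0$ is fixed. The aim is to show that $A_\lambda$ has open range. We add a large multiple of the identity and then remove it in small steps, as in the classical method of continuity. The inverse need not be Lipschitz, so each step is solved only approximately, and the errors are controlled by the uniqueness argument of Osgood (1898).

Fix $q^0\in A_\lambda(x^0)$. For $s\ge0$ and $x^0+u\ge0$ put

$$B_s(u)=A_\lambda(x^0+u)-q^0+su.$$

Then $0\in B_s(0)$. Let $\omega(\rho)=\mu^{-1}(\rho^2/(4\lambda))$. By (2.3) for $A_{\lambda+s}$,

$$\|u-u'\|\le\omega(\|p-p'\|)\quad\text{if }p\in B_s(u),\ p'\in B_s(u'). \tag{3.1}$$

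Since $B_s$ has closed graph, its range $R_s$ is therefore closed. Call a triple $(s,\rho,\eta)$ *good* if every $q$ with $\|q\|\le\rho$ lies within $\eta$ of some point of $R_s$.

**LEMMA 3.1.** Let $(s,\rho,\eta)$ be good, $0<\delta\le s$, and $\delta\omega(2\rho)\le\eta\le\rho$. Then

$$(s-\delta,\ \rho-\delta\omega(2\rho),\ \eta+\delta\omega(3\eta))$$

is good.

**PROOF.** Let $\|q\|\le\rho-\delta\omega(2\rho)$. Choose $u$ and $p\in B_s(u)$ with $\|p-q\|\le\eta$. By (3.1), $\|u\|\le\omega(2\rho)$, so $\|q+\delta u\|\le\rho$. Choose $u'$ and $p'\in B_s(u')$ with $\|p'-q-\delta u\|\le\eta$. Then $\|p-p'\|\le3\eta$, whence $\|u-u'\|\le\omega(3\eta)$. The point $p'-\delta u'$ belongs to $B_{s-\delta}(u')$ and lies within $\eta+\delta\omega(3\eta)$ of $q$. ∎

**LEMMA 3.2.** If (1.4) holds, the range of $A_\lambda$ is $X$.

**PROOF.** The range is nonempty and closed, and $q^0$ is an arbitrary point of it. It therefore suffices to show that $R_0$ contains a ball about zero.

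Take $\epsilon>0$ so small that the decomposition $f=F+H$ holds, with $F$ bounded, on the box

$$D=\{x:(x^0-\epsilon e)^+\le x\le x^0+\epsilon e\}.$$

Note that $N_D(x)=N(x)$ whenever $x\in D$ and $\|x-x^0\|<\epsilon$. Let $s_0=L+1$, and choose $\rho_0>0$ with $\omega(\rho_0)<\epsilon$. For $\|q\|\le\rho_0$, Theorem 2.5 supplies $x\in D$ with

$$q+q^0+s_0x^0\in f(x)+(\lambda+s_0)x+N_D(x).$$

Comparison with $x^0$ by Lemma 2.3 gives $\|x-x^0\|\le\omega(\rho_0)<\epsilon$. Hence $q\in R_{s_0}$, and $(s_0,\rho_0,\eta)$ is good for every $\eta>0$.

By Fubini's theorem and (1.4), for every $b>0$,

$$\int_0^b\frac{d\rho}{\omega(\rho)}=\int_0^\infty\frac{\min\{b,2\sqrt{\lambda\mu(r)}\}}{r^2}\,dr=\infty.$$

We can thus fix $\rho^*\in(0,\rho_0)$ with $\int_{\rho^*}^{\rho_0}d\rho/\omega(4\rho)>s_0$. Given any $\eta^*\in(0,\rho^*/2)$, choose $\eta_0\in(0,\eta^*)$ with $\int_{\eta_0}^{\eta^*}d\eta/\omega(3\eta)>s_0$. Then choose an integer $m$ so large that $\delta=s_0/m$ satisfies $\delta\omega(2\rho_0)\le\eta_0$. Define

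$$\rho_{j+1}=\rho_j-\delta\omega(2\rho_j),\qquad\eta_{j+1}=\eta_j+\delta\omega(3\eta_j).$$

As long as $\rho_j>\rho^*$ we have $\rho_{j+1}\ge\rho_j-\eta_0\ge\rho_j/2$, and therefore

$$\int_{\rho_{j+1}}^{\rho_j}\frac{d\rho}{\omega(4\rho)}\le\delta,\qquad\int_{\eta_j}^{\eta_{j+1}}\frac{d\eta}{\omega(3\eta)}\le\delta.$$

By induction, $\rho_j>\rho^*$ and $\eta_j<\eta^*$ for all $j\le m$. Lemma 3.1 can be applied $m$ times, and shows that $(0,\rho^*,\eta^*)$ is good. Since $\eta^*$ is arbitrarily small and $R_0$ is closed, $R_0$ contains the ball of radius $\rho^*$. ∎

**THEOREM 3.3.** Let $f:X_+\to X$ be an admissible $\mu$-P-function whose modulus satisfies (1.4). Then (1.1) has exactly one solution in $X$. More generally, for each $q\in X$ the problem for $f+q$ has exactly one solution $x_q$, and

$$\mu(\|x_p-x_q\|)\le\|x_p-x_q\|\,\|p-q\|.$$

**PROOF.** Uniqueness and the estimate follow from (2.2). Since $f+q$ satisfies the same hypotheses as $f$, it remains to solve (1.1).

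For each $\lambda>0$, Lemma 3.2 gives $x^\lambda$ with $0\in A_\lambda(x^\lambda)$. Since $f(0)\in A_\lambda(0)$, (2.2) gives $\mu(\|x^\lambda\|)\le\|x^\lambda\|\|f(0)\|$. Hence $\|x^\lambda\|\le M$ for some $M$ independent of $\lambda$. Now $-\lambda x^\lambda\in A_0(x^\lambda)$, so (2.2) also gives

$$\mu(\|x^\lambda-x^{\lambda'}\|)\le2M^2(\lambda+\lambda').$$

Thus $x^\lambda$ converges as $\lambda\downarrow0$, and its limit $x$ satisfies $0\in A_0(x)$. ∎

**COROLLARY 3.4.** If $f$ is continuous and satisfies (1.2), then (1.1) has exactly one solution, whatever the signs of $f(0,\cdot)$.

**PROOF.** The map is one-sided Lipschitz with $L=0$, and (1.3) holds with $\mu(r)=kr^2/n$. ∎

Moré's theorem is the case of Theorem 3.3 in which $Y$ consists of the constants and $\mu(r)=kr^2$.

## 4. Counterexamples.

In this section $X=C[0,T]$. Both examples start from a shift without a fixed point, a device in the spirit of Dieudonné (1950). New coordinates are then added which enforce (1.3) and leave the old equations unchanged.

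Write $\bar z=\min(\max(z,0),1)$. Let $Z_0=\{s_1,s_2,\dots,s_\infty\}$ be a sequence of distinct points together with its limit. For $z\in C(Z_0)$ put

$$V_0(z)(s_1)=1,\qquad V_0(z)(s_{m+1})=1-\bar z(s_m),\qquad V_0(z)(s_\infty)=1-\bar z(s_\infty).$$

A fixed point would take the values $1,0,1,0,\dots$, so $V_0$ has none in $C(Z_0)$.

We shall construct countable compact metric spaces $Z_0\subset Z_1\subset\cdots$ with continuous retractions $Z_g\to Z_{g-1}$. Their inverse limit $K$ contains each $Z_g$ and retracts onto it. It is compact, metrizable and zero-dimensional, so we may regard it as a subset of $[0,T]$.

A function in $C(Z_g)$ is extended to $K$ by the retraction. It is then extended to $[0,T]$ linearly across the gaps of $K$, and by constants beyond its ends. This extension is linear and preserves upper and lower bounds, and it will not be indicated in the notation. Maps defined on $C(Z_g)$ act on functions with a larger domain by restriction.

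**DEFINITION 4.1.** An *$L$-system* consists of a countable compact metric space $Z$ and a map $V:C(Z)\to C(Z)$, with $0\le V\le1$, such that for some dense sequence $(s_m)$ in $Z$,

$$V(z)(s_m)=v_m(z(s_1),\dots,z(s_{m-1})).$$

Here $v_1$ is constant and each $v_m$ is $L$-Lipschitz for the maximum norm.

Such a $V$ is $L$-Lipschitz, and $(Z_0,V_0)$ is a 1-system.

**LEMMA 4.2.** Let $(Z,V)$ be an $L$-system with $L\ge1$. Let $\lambda,r>0$ and $\ell=\lambda r/(L+\lambda)$. There are an $(L+2\lambda)$-system $(Z',V')$ with $Z\subset Z'$, and a continuous retraction $\pi:Z'\to Z$, such that

i) $V'(z)=V(z)$ on $Z$, and $\|V'(z)-V(z)\circ\pi\|\le Lr$;

ii) if $x,y\in C(Z')$ and $\max_Z|x-y|>r$, then at some point of $Z'$ both $|x-y|\ge\ell$ and $|V'(x)-V'(y)|\le\ell/2$.

**PROOF.** We use the following operation twice. To *attach* countably many points to a compact metric space, give each new point $t$ an old point $t^\circ$ as base, and a length $h(t)>0$. Only finitely many lengths may exceed any positive number. For old points put $t^\circ=t$ and $h(t)=0$. Distinct points are given the distance $h(t)+d(t^\circ,t'^\circ)+h(t')$. The resulting space is compact. A function on it is continuous if it is continuous on the old space and its values at $t$ and $t^\circ$ differ by an amount tending to zero with $h(t)$.

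*First extension.* Let $B\subset[0,1]$ be a finite set which comes within $\ell/4$ of every point of $[0,1]$. For $1\le m\le k$ and $b\in B$, attach a point $(m,k,b)$ at $s_m$ with length $1/k$. Call the new space $\hat Z$, and let $\Gamma(m,k)=\{(m,k,b):b\in B\}$. For $z\in C(\hat Z)$ put $w_0(z)=0$ and

$$\epsilon_k=\frac1k+\max_{s\in Z}\min_{j\le k}d(s,s_j),\qquad w_k(z)=\max_{d(t,t')\le\epsilon_k}|z(t)-z(t')|.$$

Each $w_k$ is 2-Lipschitz, and $w_k(z)\to0$.

Let $J_{m,k}(z)$ be the smallest interval containing $V(z)(s_m)$ and all the numbers

$$v_m(z(t_1),\dots,z(t_{m-1}))\pm\lambda w_{k-1}(z),\qquad t_j\in\Gamma(j,k-1).$$

Its endpoints are $(L+2\lambda)$-Lipschitz in $z$, and lie within $(L+\lambda)w_{k-1}(z)$ of $V(z)(s_m)$. Let $U(z)(m,k,b)$ be the point of $J_{m,k}(z)$ nearest to $b$, and let $U(z)=V(z)$ on $Z$. Then $U$ is an $(L+2\lambda)$-Lipschitz map of $C(\hat Z)$ into itself, and $0\le U\le1$.

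*Second extension.* Let $\zeta_1,\zeta_2,\dots$ list every point $(m,k,b)$ infinitely often, in such a way that the first coordinate of $\zeta_i$ is at most $i$. Attach $p_i$ at $\zeta_i$ with length $1/i$. This gives $Z'$, and $\pi$ is the composite of the two base maps.

The $p_i$ are dense in $Z'$. Hence for $i\ge2$ there are continuous partitions of unity $(\phi_{ij})_{j<i}$ on $\hat Z$ such that $\phi_{ij}$ vanishes beyond distance $\delta_i$ from $p_j$, where $\delta_i\to0$. For $z\in C(Z')$ put $Q_1z=0$ and $Q_iz=\sum_{j<i}z(p_j)\phi_{ij}$. Then $Q_iz\to z$ uniformly on $\hat Z$. The formula

$$U(z)(p_i)=U(Q_iz)(\zeta_i)$$

therefore extends $U(z)$ continuously to $Z'$.

Let $V'(z)(t)$ be the point nearest to $U(z)(t)$ in the closed interval with center $V(z)(\pi t)$ and radius $Lr$. Then $0\le V'\le1$ and i) holds. Moreover, $V'(z)(p_i)$ is an $(L+2\lambda)$-Lipschitz function of the values $z(s_j)$ and $z(p_j)$ with $j<i$. So the sequence $s_1,p_1,s_2,p_2,\dots$ makes $(Z',V')$ an $(L+2\lambda)$-system.

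*Proof of ii).* Let $u=x-y$, and let $m^*$ be the first index with $|u(s_{m^*})|>r$. Call $(m,k)$ *full* if $m\le\min(m^*,k)$ and $|u|\ge\ell$ throughout $\Gamma(m,k)$. Since $\ell<r$, the pair $(m^*,k)$ is full for large $k$. Take a full pair $(m,k)$ with least $k$.

We claim that $J_{m,k}(x)$ meets $J_{m,k}(y)$. If $k=1$, both equal $\{v_1\}$. If $k>1$, then for each $j\le\min(m^*,k-1)$ there is a $t_j\in\Gamma(j,k-1)$ with $|u(t_j)|<\ell$. One of these points is within $\epsilon_{k-1}$ of $s_{m^*}$: take $j=m^*$ if $m^*<k$, and otherwise use the definition of $\epsilon_{k-1}$. Consequently

$$\lambda(w_{k-1}(x)+w_{k-1}(y))\ge\lambda(r-\ell)=L\ell\ge|v_m(x(t_1),\dots)-v_m(y(t_1),\dots)|,$$

which proves the claim.

The two intervals contain $V(x)(s_m)$ and $V(y)(s_m)$ respectively, so they have a common point $\gamma$ between these numbers. The numbers differ by at most $Lr$, because $m\le m^*$. Choose $b\in B$ within $\ell/4$ of $\gamma$. At the point $(m,k,b)$, both $V'(x)$ and $V'(y)$ are obtained from $b$ by projecting onto intervals containing $\gamma$. Both are thus within $\ell/4$ of $\gamma$. ∎

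**THEOREM 4.3.** Let $\mu$ be a modulus with $\mu(r)=O(r^2)$ as $r\to\infty$. Problem (1.1) is solvable in $C[0,T]$ for every Lipschitz $\mu$-P-function if and only if (1.4) holds.

**PROOF.** Sufficiency follows from Theorem 3.3. Suppose that the integral converges, and put $\varphi=\sqrt\mu$. Since $\varphi(r)/(2r)\le\int_r^{2r}\varphi(s)s^{-2}ds$, the ratio $\mu(r)/r^2$ is bounded on $(0,\infty)$. The same inequality shows that, for a suitable $\kappa>0$, the numbers

$$\lambda_g=\kappa2^g\varphi(40\cdot2^{-g}),\qquad g\ge1,$$

have sum at most $1/2$.

Obtain $(Z_g,V_g)$ from $(Z_{g-1},V_{g-1})$ by Lemma 4.2, with $\lambda=\lambda_g$ and $r=2^{-g}$. All the constants $L$ are at most 2, and the corresponding values of $\ell$ satisfy $\ell_g\ge\kappa\varphi(40\cdot2^{-g})/2$. By i), the $V_g$ converge uniformly to a 2-Lipschitz map $V$ of $C[0,T]$ into itself, with

$$0\le V\le1,\qquad\|V(z)-V_{g-1}(z)\|\le4\cdot2^{-g}.$$

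Put $f(z)=z-V(z)$. As $V\ge0$, a solution of (1.1) would be a fixed point of $V$. Its restriction to $Z_0$ would be a fixed point of $V_0$. So there is no solution.

Let $u=x-y$, $v=f(x)-f(y)$ and $d=\|u\|>0$. If $\|V(x)-V(y)\|\le d/2$, then $[u,v]\ge d^2/2$. Otherwise $d<2$, and we choose $g\ge1$ with $20\cdot2^{-g}\le d<40\cdot2^{-g}$. From

$$10\cdot2^{-g}<\|V(x)-V(y)\|\le2\max_{Z_{g-1}}|u|+8\cdot2^{-g}$$

we get $\max_{Z_{g-1}}|u|>2^{-g}$. Since $V=V_g$ on $Z_g$, part ii) of the lemma gives

$$[u,v]\ge\ell_g^2/2\ge\kappa^2\mu(d)/8.$$

Hence a sufficiently large multiple of $f$ is a Lipschitz $\mu$-P-function for which (1.1) has no solution. ∎

The growth restriction in Theorem 4.3 is necessary for Lipschitz $\mu$-P-functions to exist. We next show that admissibility cannot be replaced by continuity, even for a quadratic modulus.

**THEOREM 4.4.** There is a uniform P-function $f:C[0,T]\to C[0,T]$, Hölder continuous on bounded sets, for which (1.1) has no solution in $C[0,T]$.

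**PROOF.** Let $r_g=2^{-g}$, $B_g=\{0,r_g,2r_g,\dots,1\}$ and $\chi(\xi)=\max(-1,\min(\xi,1))$. Let $Z_g$ be the product of $Z_{g-1}$ with the one-point compactification of $\{1,2,\dots\}\times B_g$. Identify $s\in Z_{g-1}$ with $(s,\infty)$, and use the projection as retraction. For fixed $g$ and $s\in Z_{g-1}$ put

$$w_k(z,s)=\sup_{k'\ge k,\ b\in B_g}|\bar z(s,k',b)-\bar z(s)|,$$

$$\theta_1(z,s)=1,\qquad\theta_{k+1}(z,s)=\min(1,\,8w_k(z,s)/r_g).$$

These are continuous in $s$, and tend to zero uniformly in $s$ as $k\to\infty$. Hence

$$W_g(z)(s)=\bar z(s),\qquad W_g(z)(s,k,b)=\bar z(s)-r_g\theta_k(z,s)\,\chi\!\left(\frac{\bar z(s)-b}{r_g}\right)$$

defines $W_g(z)\in C(Z_g)$. Given $x$ and $y$, write $\delta_g=\max_{Z_g}|\bar x-\bar y|$. Then

$$\|W_g(x)-W_g(y)\|\le\min(18\delta_g,\ \delta_{g-1}+2r_g). \tag{4.1}$$

With $a=1-10^{-4}$, define

$$f(z)=z-V_0(z)+\sum_{g\ge1}a^g\chi_g(z),\qquad\chi_g(z)=\chi\!\left(\frac{z-W_g(z)}{r_g}\right).$$

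Let $u=x-y$, $v=f(x)-f(y)$ and $d=\|u\|>0$. By (4.1), $\|v\|\le2d+\sum a^g\min(2,19\cdot2^gd)$. This gives Hölder continuity with any exponent $\alpha>0$ such that $2^\alpha a<1$.

On $Z_0$ we have $W_g(z)=\bar z$, so $f(z)>0$ at points of $Z_0$ where $z>1$. A solution of (1.1) would therefore satisfy $0\le z\le1$ on $Z_0$. The series would vanish there, forcing $z=V_0(z)$ on $Z_0$. So there is no solution.

It remains to prove $[u,v]\ge d^2/74$. Let $h\ge0$ be the least integer with $d>37r_h$.

*Case I: $\delta_h\ge2r_h$.* Since $\delta_h\le1$, we have $h\ge1$ and $d\le74r_h$. After interchanging $x$ and $y$ if necessary, choose $t_h\in Z_h$ at which $\bar x-\bar y\ge2r_h$.

For $g>h$ we choose $t_g=(t_{g-1},k,b)\in Z_g$ so that $\bar x$ and $\bar y$ each change by less than $r_g/8$ from $t_{g-1}$ to $t_g$. Suppose $s=t_{g-1}$ has been chosen. Then $\bar x(s)-\bar y(s)\ge7r_h/4\ge3r_g$, so there is a $b\in B_g$ with

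$$\bar y(s)+r_g\le b\le\bar x(s)-r_g.$$

Let $k$ be the least index for which $w_k(x,s)$ and $w_k(y,s)$ are both below $r_g/8$. This defines $t_g$, and minimality gives $\theta_k(x,s)+\theta_k(y,s)\ge1$.

The $t_g$ converge to a point $t\in K$ at which $\bar x-\bar y\ge r_h$. In particular $x(t)\ge\bar x(t)$, $y(t)\le\bar y(t)$ and $u(t)\ge r_h$. From $t_{g-1}$ to $t$, each of $\bar x$ and $\bar y$ changes by at most $r_g/4$. For $g>h$, with $s$ and $k$ as chosen at that step, it follows that

$$\chi_g(x)(t)\ge\theta_k(x,s)-\tfrac14,\qquad\chi_g(y)(t)\le\tfrac14-\theta_k(y,s).$$

Thus $\chi_g(x)(t)-\chi_g(y)(t)\ge1/2$. For $g\le h$ this difference is at least $-18d/r_g$, by (4.1). Since $d\le74r_h\le74a^h$,

$$v(t)\ge a^h\Big(\frac{a}{2(1-a)}-18\cdot74\sum_{j\ge0}(2a)^{-j}-74\Big)\ge(4999-3996-74)a^h\ge d.$$

Hence $u(t)v(t)\ge r_hd\ge d^2/74$.

*Case II: $\delta_h<2r_h$.* It is enough to find $t$ such that

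$$|u(t)|\ge d-r_h,\qquad u(t)\big(\chi_g(x)(t)-\chi_g(y)(t)\big)\ge0\quad\text{for all }g. \tag{4.2}$$

Indeed, $\|V_0(x)-V_0(y)\|\le\delta_0<2r_h$, so (4.2) gives $u(t)v(t)\ge(d-r_h)(d-3r_h)\ge d^2/2$.

The second condition in (4.2) holds for a given $g$ if $|u(t)|$ is at least the right side of (4.1). For $g\le h$ this follows from the first condition, because $18\delta_g<36r_h<d-r_h$.

If $\delta_j+2r_j<d$ for all $j\ge h$, take any $t$ with $|u(t)|=d$. Otherwise let $j\ge h$ be least with $\delta_j+2r_j\ge d$. Then $j>h$, and some $t\in Z_j$ has $|u(t)|\ge d-2r_j\ge d-r_h$. For $h<g\le j$, minimality gives

$$\delta_{g-1}+2r_g<d-2r_g\le|u(t)|.$$

For $g>j$ we have $W_g(z)(t)=\bar z(t)$, so $\chi_g(z)(t)$ is a nondecreasing function of $z(t)$ alone. This establishes (4.2). ∎

## 5. Differentiable $f$.

Bodo and Hanson obtain (1.2) from strong positive definiteness of the gradient. For maps with bounded derivative there is a corresponding test for (1.3), in the manner of Gale and Nikaidô (1965).

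We use the Hadamard–Lévy theorem (see Plastock (1974)). It states that a $C^1$ map between Banach spaces, whose derivatives are invertible with uniformly bounded inverses, is a global diffeomorphism.

**THEOREM 5.1.** Let $f:X\to X$ be continuously Fréchet differentiable. Suppose that there are $M,k>0$ with $\|f'(x)\|\le M$ and $[u,f'(x)u]\ge k\|u\|^2$ for all $x,u\in X$. Then $f$ is a uniform P-function, and (1.1) has exactly one solution.

**PROOF.** For $\theta\in X$ with $0\le\theta\le e$, let $F_\theta(x)$ have components $\theta_if_i(x)+(1-\theta_i)x_i$. Put $\gamma=k/(2\max(M,1))$.

Given $u\ne0$, some product $u_i(f'(x)u)_i$ exceeds $k\|u\|^2/2$ on a set of positive measure. There the two factors have the same sign, and each has absolute value at least $\gamma\|u\|$. Hence $\|F_\theta'(x)u\|\ge\gamma\|u\|$. Since $F_0$ is the identity, the linear method of continuity along $s\theta$, $0\le s\le1$, shows that $F'_\theta(x)$ is invertible. By the Hadamard–Lévy theorem, $F_\theta$ has a $(1/\gamma)$-Lipschitz inverse.

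Now let $u=x-y$ and $v=f(x)-f(y)$. For $\epsilon>0$ take $\theta_i=(|u_i|+\epsilon)/(|u_i|+|v_i|+2\epsilon)$. Then

$$|\theta_iv_i+(1-\theta_i)u_i|\le\sqrt{(u_iv_i)^+}+\epsilon.$$

Letting $\epsilon\downarrow0$ in $\gamma\|u\|\le\|F_\theta(x)-F_\theta(y)\|$ gives $[u,v]\ge\gamma^2\|u\|^2/n$. As $f$ is Lipschitz, Theorem 3.3 applies. ∎

## 6. Applications: Integral Terms and Continuous Programming.

Let $X=L_n^\infty[0,T]$, and let $\|\cdot\|_2$ be the $L^2$ norm.

**THEOREM 6.1.** Let $F:X_+\to X$ be continuous and satisfy (1.2). Let $S:X_+\to X$ satisfy, for some $M>0$,

$$\|S(x)-S(y)\|\le M\|x-y\|_2,\qquad\int_0^T(x-y)(S(x)-S(y))\,dt\ge0.$$

Let $G:X_+\to X$ have Lipschitz constant less than $\kappa=n^{-1}\min\{k/2,\ k^3/(4M^2T)\}$. Then (1.1) has exactly one solution for $f=F+S+G$.

**PROOF.** The map $f$ is continuous and one-sided Lipschitz. Let $u=x-y$, and let $v$ be the corresponding increment of $F+S$. We have

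$$u(t)v(t)\ge k|u(t)|^2-M\|u\|\|u\|_2.$$

If $\|u\|_2\le k\|u\|/(2M)$, this gives $n[u,v]\ge k\|u\|^2/2$. Otherwise,

$$nT[u,v]\ge\int_0^Tuv\,dt\ge k\|u\|_2^2\ge k^3\|u\|^2/(4M^2).$$

So $[u,v]\ge\kappa\|u\|^2$. Hence $f$ is a uniform P-function, and Theorem 3.3 applies. ∎

As an example, take the constraint operator of Levinson (1966),

$$(Pz)(t)=B(t)z(t)-\int_0^tK(t,s)z(s)\,ds,$$

and let $P^*$ be its $L^2$ adjoint. The data $B,K,a,c$ are bounded and measurable. For $\epsilon>0$ consider the regularized problems

$$\text{maximize}\quad\int_0^T\Big(cz-\frac\epsilon2|z|^2-\frac1{2\epsilon}|(Pz-a)^+|^2\Big)dt,\qquad z\ge0,$$

$$\text{minimize}\quad\int_0^T\Big(aw+\frac\epsilon2|w|^2+\frac1{2\epsilon}|(c-P^*w)^+|^2\Big)dt,\qquad w\ge0.$$

The second objective minus the first is the integral of $\Psi(z,c-P^*w)+\Psi(w,Pz-a)$, where

$$\Psi(\xi,\eta)=\frac\epsilon2|\xi|^2+\frac1{2\epsilon}|\eta^+|^2-\xi\eta.$$

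For $\xi\ge0$ this is nonnegative, and it vanishes exactly when $\epsilon\xi=\eta^+$. The objectives therefore agree exactly when $(z,w)$ solves (1.1) for

$$f(z,w)=(\epsilon z-c+P^*w,\ \ \epsilon w+a-Pz).$$

The pointwise part of this map satisfies (1.2). The integral part is skew, and is bounded from $L^2$ to $L^\infty$. By Theorem 6.1, both programs have unique bounded optimal solutions and equal values.

That conclusion could also be reached through monotonicity in $L^2$. Theorem 6.1 shows in addition that the complementarity system remains uniquely solvable after any sufficiently small Lipschitz term is added. Examples are a peak-load term $\gamma\|x\|e$ and a deviating argument $\gamma x(\sqrt{Tt})$, with $|\gamma|$ small. Such terms need not be monotone, causal or compact, or even defined on $L^2$.
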